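# HOW WELL CAN THE SYMMETRIC HIGHER-ORDER POWER METHOD BE INITIALIZED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofidis and Regalia proposed computing a starting vector for the rank-1 approximation of a supersymmetric $M\times M\times M\times M$ tensor from its square matrix unfolding. When the associated form is a sum of fourth powers, this vector attains at least $1/M$ of the maximum of the form on the unit sphere. We prove that, on the same class, no deterministic method that sees the tensor only through at most $M/4$ adaptive products with the square unfolding can guarantee more than $C/M$. A single product already achieves $1/M$. We also find the worst case of the competing HOSVD initialization, which is of order $M^{-3/2}$. On convex quartic forms the two worst cases become $(1+o(1))/(3M)$ and order $M^{-5/2}$. For both classes we determine all pairs of exponents that the two initializations can exhibit together, and we obtain the HOSVD exponent for every fixed even order $N\ge4$. In the examples realizing these exponents, the loss persists after the power method has converged.

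**Key words.** supersymmetric tensors, rank-1 approximation, higher-order power method, initialization, matrix–vector complexity

**AMS subject classifications.** 15A18, 15A69, 65Y20

## 1. Introduction

A supersymmetric tensor of order $N$ and dimension $M$ defines a form $g$ of degree $N$ on $\mathbb R^M$. Its best rank-1 approximation is found by maximizing $|g|$ on the unit sphere. In blind source separation with kurtoses of one sign, the form of the fourth-order cumulant tensor is, up to sign, a sum of fourth powers of linear forms, and so it is convex.

Kofidis and Regalia [12] showed that convexity makes the symmetric higher-order power method (S-HOPM) increase $g$ monotonically. The value reached depends on the starting vector. For $N=4$ they introduced a start computed from the square unfolding. When that matrix is semidefinite, their Theorem 8 implies that this start attains at least $1/M$ of the maximum. Their experiments favored it over the higher-order singular value decomposition (HOSVD) start of [2], although either could lose on a particular tensor. Two questions arise. Can a better use of the square unfolding improve on $1/M$? And how far apart can the two starts be?

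Several results bear on the first question. Hopkins and Tiegel [9] observe that the largest eigenvalue of the unfolding can exceed the maximum by a factor of order $M$. That limits one particular certificate, and they attain the ratio $M^{-1/2}$ by an algorithm that is given the linear forms. In source separation these are the unknowns. For general tensors whose entries can all be read, see [8, 17]. Lower bounds for adaptive products are known for random spiked models [16, 18]. We know of none for one-sign cumulant tensors, where positivity makes even one product informative.

As for the second question, Li, Nakatsukasa, Soma, and Uschmajew [13] construct third-order tensors on which the HOSVD start is poor. Fahrbach and Ghadiri [6] prove that the classical factor $N$ for the squared HOSVD residual is tight. Neither result determines the fraction of the maximum attained on cumulant or convex tensors.

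Our main result, Theorem 2, is that the order $1/M$ is optimal on sums of fourth powers among all deterministic methods using at most $M/4$ products with the square unfolding. The hard tensor is built from a random walk on the complex zero set of the quadratic forms that the method has queried. Holomorphic martingales confined to a complex variety were used by Klartag [11]. The drift that we add comes from Eldan's stochastic localization [4], in the Bayesian form described in [3].

Theorems 1 and 3–5 answer the second question. The worst-case fractions of the maximum are as follows, for fixed even $N\ge4$ and $M\to\infty$.

| Start | Sums of powers, or positive semidefinite unfolding | Convex forms |
|---|---|---|
| Kofidis–Regalia, $N=4$ | $1/M$ | $(1+o(1))/(3M)$ |
| HOSVD, $N=4$ | $\Theta(M^{-3/2})$ | $\Theta(M^{-5/2})$ |
| HOSVD, order $N$ | $\Theta(M^{-(N-1)/2})$ | $\Theta(M^{-(N-2)(N+1)/4})$ |

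Sections 2 and 3 set up the problem. Section 4 treats the Kofidis–Regalia start, section 5 proves the bound for product methods, and section 6 treats the HOSVD start. Section 7 lists what remains open.

**1.1. Notation.** Throughout, $N=2L\ge4$. We identify a real supersymmetric tensor $\mathcal T$ with its multilinear form and with $g(x)=\mathcal T(x,\dots,x)$. Its contraction with a vector $u$ in one mode is $\mathcal Tu$, and its $M^L\times M^L$ unfolding is $T$. Norms and scalar products are Euclidean (Frobenius). We write $A\succeq0$ for positive semidefiniteness. The letters $c,C$ denote positive constants that depend at most on $N$ and may change between occurrences. The relation $a\asymp b$ means that $a/b$ lies between positive constants independent of $M$.

## 2. Basic definitions

DEFINITION 1 (three cones). *The cone $\mathsf S$ consists of the forms $\sum_i(h_i^Tx)^N$. The cone $\mathsf P$ consists of the tensors with $T\succeq0$. The cone $\mathsf C$ consists of the convex forms.*

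We have $\mathsf S\subset\mathsf P\subset\mathsf C$ [12, section 4.2], and all these forms are nonnegative. The cone $\mathsf S$ is closed and is dual to the cone of nonnegative forms [15]. In particular, it contains $\mathbb E(h^Tx)^N$ for every random vector $h$ with finite $N$th moments.

Put
$$\mu=\max_{\|u\|=1}g(u),\qquad \sigma=\max_{\|u\|=1}\|\mathcal Tu\|,$$
and let $\lambda=\lambda(\mathcal T)$ be the spectral radius of $T$. Then
$$\mu\le\lambda,\qquad\mu\le\sigma,\qquad\|\mathcal T\|^2\le M\sigma^2.\tag{2.1}$$

For $N=4$, multiplication by $T$ is the self-adjoint map
$$\Phi(X)_{ij}=\sum_{k,l}\mathcal T_{ijkl}X_{kl}.$$
Its values are symmetric, and it annihilates skew-symmetric matrices. The Hessian of $g$ at $x$ is $12\Phi(xx^T)$. Thus $g$ is convex exactly when $\Phi$ preserves positive semidefiniteness.

DEFINITION 2 (the two starts). *The HOSVD start $u_{\rm H}$ is a unit vector with $\|\mathcal Tu_{\rm H}\|=\sigma$. For $N=4$, let $\Xi$ be a unit-norm eigenmatrix of $\Phi$ for an eigenvalue of largest modulus. The Kofidis–Regalia start $u_{\rm KR}$ is a unit eigenvector of $\Xi$ for an eigenvalue $\varsigma$ of largest modulus.*

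Our guarantees hold however ties are broken.

The S-HOPM is the iteration $u\mapsto\nabla g(u)/\|\nabla g(u)\|$. At a fixed point with $g(u)>0$, its derivative $J$ is the restriction of $\nabla^2g(u)/(Ng(u))$ to $u^\perp$. The Hessian of $g$ on the sphere is then $Ng(u)(J-I)$.

DEFINITION 3 (attracting maximum). *An attracting maximum is a fixed point with $g(u)>0$ at which $J$ has spectral radius less than one.*

Such a point is a nondegenerate local maximum.

## 3. Problem statement

For a nonzero tensor in $\mathsf C$, we measure a unit vector by
$$r(u)=g(u)/\mu .$$
Subtracting $g(u)u^{\otimes N}$ lowers $\|\mathcal T\|^2$ by $g(u)^2$, so $r(u)^2$ is the fraction of the best possible reduction. The S-HOPM does not decrease $r$ on $\mathsf C$ [12].

DEFINITION 4 (product method). *Let $N=4$. A product method with budget $Q$ chooses at most $Q$ matrices $X_j$, receives the values $\Phi(X_j)$, and returns a unit vector $u$. Each choice is an arbitrary deterministic function of the previous answers. We write $\rho(M,Q)$ for the supremum, over such methods, of the infimum of $r(u)$ over nonzero tensors in $\mathsf S$.*

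The queries may be taken symmetric, and no charge is made for other computation. One product supplies any of the following: a power or Lanczos step for $T$, an S-HOPM step, an update of one factor in the nonsymmetric power method, or a full Hessian of $g$.

## 4. The square-unfolding initialization

In this section $N=4$. Set $\kappa=1$ for tensors in $\mathsf P$, and $\kappa=3$ for the other tensors in $\mathsf C$. The first inequality below is known [5].

LEMMA 1 (Cauchy–Schwarz inequalities). *If $g\in\mathsf C$ and $A\succeq0$, then*
$$\mathcal T(x,x,y,y)^2\le g(x)g(y),\tag{4.1}$$
$$(x^T\Phi(A)x)^2\le\kappa\,g(x)\langle A,\Phi(A)\rangle .\tag{4.2}$$

*Proof.* Convexity gives $\mathcal T(x,x,y,y)\ge0$ and
$$0\le\mathcal T(x+y,x+y,x-y,x-y)=g(x)-2\mathcal T(x,x,y,y)+g(y).$$
Replacing $(x,y)$ by $(tx,y/t)$ and optimizing over $t$ proves (4.1).

For $y\sim\mathcal N(0,A)$ we have $x^T\Phi(A)x=\mathbb E\,\mathcal T(x,x,y,y)$ and $\mathbb Eg(y)=3\langle A,\Phi(A)\rangle$. This gives (4.2) with the constant $3$. On $\mathsf P$, (4.2) is the Cauchy–Schwarz inequality for the semidefinite form $\langle\cdot,\Phi(\cdot)\rangle$. □

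The next theorem extends [12, Theorem 8], which is the case $\kappa=1$, to all convex forms.

THEOREM 1 (guarantee for $u_{\rm KR}$). *For every nonzero quartic form in $\mathsf C$,*
$$g(u_{\rm KR})\ge\frac{\lambda\varsigma^2}{\kappa}\ge\frac{\lambda}{\kappa M}.$$
*The infimum of $r(u_{\rm KR})$ is $1/M$ on $\mathsf S$ and on $\mathsf P$. On $\mathsf C$ it is $(1+O(1/M))/(3M)$.*

*Proof.* Split $\Xi=\Xi_+-\Xi_-$ into positive and negative parts, and put $A=\Xi_++\Xi_-$. Since $\Phi$ preserves semidefiniteness,
$$\langle A,\Phi(A)\rangle\ge|\langle\Xi,\Phi(\Xi)\rangle|=\lambda .$$
As $\|A\|=1$, it follows that $\Phi(A)=\lambda A$. Also $Au_{\rm KR}=|\varsigma|u_{\rm KR}$, so (4.2) reads $\lambda^2\varsigma^2\le\kappa\lambda g(u_{\rm KR})$. Finally, $\varsigma^2\ge1/M$ and $\lambda\ge\mu$. Sharpness follows from the two examples below. □

*Example 1.* Let $g=\sum_{i=1}^M(h_i^Tx)^4$ with $h_i=e_i+\delta\mathbf 1$ and $\delta>0$. The matrix with entries $(h_i^Th_j)^2$ is positive and has constant row sums. Hence $\Xi$ is proportional to $\sum_ih_ih_i^T=(I+\delta\mathbf 1\mathbf 1^T)^2$, and $u_{\rm KR}=\pm\mathbf 1/\sqrt M$. As $\delta\to0$, its ratio tends to $1/M$.

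*Example 2.* Let $M\ge5$, $z\in\mathbb R^{M-2}$, $a^2=M/(3(M-3))$, and
$$g(s,z,y)=a^4s^4+6a^2s^2\|z\|^2+\|z\|^4+\tfrac M3y^4 .$$
The first three terms equal $\frac12[(as+t)^4+(as-t)^4]$ at $t=\|z\|$. This function is convex in $(s,t)$ and nondecreasing in $t\ge0$, so $g$ is convex.

On the matrices $\operatorname{diag}(p,qI,0)$, the map $\Phi$ acts on $(p,q)$ by
$$\begin{pmatrix}a^4&(M-2)a^2\\a^2&M/3\end{pmatrix}.$$
The first row sum exceeds the second by $a^4$, so the Perron vector has $p>q$. The Perron root exceeds $M/3$, while the other eigenvalues of $\Phi$ outside this block are $2a^2$, $2/3$, $M/3$, and $0$. Therefore $u_{\rm KR}=\pm e_s$ and $r(u_{\rm KR})\le M/(3(M-3)^2)$.

## 5. Optimality among product methods

THEOREM 2 (the best guarantee from few products). *There is an absolute constant $C$ such that*
$$\frac1M\le\rho(M,Q)\le\frac CM\qquad\text{for }1\le Q\le M/4 .$$
*Moreover, $\rho(M,kM+1)\ge k/(2M)$ for every integer $1\le k\le M$.*

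The last statement shows that a bound $C/M$ cannot hold for budgets growing faster than linearly in $M$.

**5.1. What products can achieve.** Let $v$ maximize $g$ on the sphere. Query the partial trace $\Phi(I)$, a matrix long used in source separation [1], and return its dominant eigenvector $u$. The eigenvalue $\nu$ is at least $\mu$, because $\Phi(I)\succeq\Phi(vv^T)$. By (4.2),
$$\nu^2\le g(u)\operatorname{tr}\Phi(I)\le g(u)M\nu .$$
Hence $r(u)\ge1/M$.

For the last statement, divide the indices into at most $2M/k$ blocks of size at most $k$. Query $e_ie_j^T$ whenever $i$ and $j$ share a block. These at most $kM$ products determine $\Phi(xx^T)$ for every $x$ supported in one block. Maximize $\mathcal T(x,x,w,w)$ over such unit vectors $x$ and all unit vectors $w$.

The matrix $\Phi(vv^T)\succeq0$ has the eigenpair $(\mu,v)$, so $\mathcal T(x,x,v,v)\ge\mu(x^Tv)^2$. Some block carries at least $k/(2M)$ of $\|v\|^2$, so the maximum is at least $\mu k/(2M)$. By (4.1), one of $g(x)$ and $g(w)$ is this large. One more product tells which.

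**5.2. A ball inside $\mathsf S$.** We need a criterion for being a sum of fourth powers. It is an analogue of the separable ball of Gurvits and Barnum [7].

LEMMA 2 (dimension-free ball). *If the tensor of a quartic form $e$ has norm at most $1/50$, then $\|x\|^4+e(x)\in\mathsf S$.*

*Proof.* Let $p$ be a nonnegative quartic form with tensor $\mathcal P$, and let $\|p\|_q$ be its $L^q$ norm for the standard Gaussian measure. Its Hermite component of degree four gives $\|p\|_2\ge\sqrt{24}\,\|\mathcal P\|$.

Gaussian hypercontractivity [10, Chapter 5] states that $\|p\|_4\le9\|p\|_2$ for polynomials of degree at most four. Together with $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, it gives $\|p\|_2\le81\|p\|_1$.

Since $p\ge0$, the scalar product of $\mathcal P$ with the tensor of $\|x\|^4$ is $\|p\|_1/3\ge\|\mathcal P\|/50$. Thus $\|x\|^4+e$ has a nonnegative scalar product with every nonnegative form. Duality finishes the proof. □

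**5.3. A tensor that the queries miss.**

LEMMA 3 (hidden form). *Let $M$ be sufficiently large. Let $X_1,\dots,X_Q$ be symmetric matrices with $Q\le M/4$, and let $u$ be a unit vector. There is a quartic form $f$, with associated map $\Phi_f$, such that*

(i) *$f(u)=0$ and $\Phi_f(X_j)=0$ for all $j$;*

(ii) *$\max_{\|x\|=1}f(x)\ge cM^2$;*

(iii) *$f+CM\|x\|^4\in\mathsf S$.*

*Proof.* Fix a positive integer $\ell$ and put $h=1/\ell$. Let $\xi_k,\eta_k$, $0\le k<\ell$, be independent $\mathcal N(0,hI)$ vectors. Given $\theta\in\mathbb R^M$, start from $v_0=y_0=0$ and set
$$v_{k+1}=v_k+P_k(h\theta+\xi_k),\qquad y_{k+1}=y_k+P_k\eta_k .\tag{5.1}$$
Here $P_k$ is the orthogonal projector onto the orthogonal complement of
$$\{u\}\cup\{X_jv_k,\ X_jy_k:\ 1\le j\le Q\}.$$
Its rank is at least $M/2-1$. Write $v=v_\ell$, $y=y_\ell$, and $z=v+\mathrm iy$. For a suitable fixed $\theta$ we shall take
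$$f_h(x)=\operatorname{Re}\mathbb E(z^Tx)^4=\mathbb E\big[(v^Tx)^4-6(v^Tx)^2(y^Tx)^2+(y^Tx)^4\big]\tag{5.2}$$
and let $h\to0$. Transposes involve no conjugation. Clearly $f_h(u)=0$.

*Step 1: choice of the drift.* Put
$$m(\theta)=\mathbb E[\theta^Tv\mid\theta]=h\sum_k\mathbb E[\theta^TP_k\theta\mid\theta],$$
so that $0\le m(\theta)\le\|\theta\|^2$. For this step only, let $\theta\sim\mathcal N(0,I)$ be independent of the increments.

The projector $P_k$ is a function of the observations $h\theta+\xi_i$ and $\eta_i$ with $i<k$. Given these, $\theta$ is Gaussian with covariance $(1+kh)^{-1}I\succeq I/2$. Hence
$$\mathbb E\,\theta^TP_k\theta\ge\tfrac12\mathbb E\operatorname{tr}P_k,\qquad\text{and so}\qquad\mathbb E\,m(\theta)\ge M/4-1/2 .$$
The event $\|\theta\|^2>2M$ has probability at most $2/M$ by Chebyshev's inequality. By Cauchy–Schwarz, it contributes $O(\sqrt M)$ to $\mathbb E\,m(\theta)$. For $M$ above an absolute threshold there is therefore a vector with
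$$\|\theta\|^2\le2M,\qquad m(\theta)\ge M/5 .\tag{5.3}$$
Fix it. From now on, expectations are over the increments only.

*Step 2: moments.* For a unit vector $a$, the increments of $a^Ty_k$ are conditionally centered Gaussians of variance at most $h$. Induction gives
$$\mathbb E(a^Ty_k)^2\le kh\le1,\qquad\mathbb E(a^Ty_k)^4\le3(kh)^2\le3.\tag{5.4}$$
The same bounds hold for $\sum_{i<k}P_i\xi_i$. The remaining part of $v$ has norm at most $\|\theta\|$. Consequently,
$$\mathbb E\|v\|^2\le6M,\qquad\mathbb E\|v\|^4+\mathbb E\|y\|^4\le CM^2 .\tag{5.5}$$

*Step 3: the queries.* Let $z_k=v_k+\mathrm iy_k$, $\zeta_k=\xi_k+\mathrm i\eta_k$, and $Y_k=P_kX_jP_k$. Since $P_kX_jz_k=0$,
$$z_{k+1}^TX_jz_{k+1}-z_k^TX_jz_k=h^2\theta^TY_k\theta+\big(2h\theta^TY_k\zeta_k+\zeta_k^TY_k\zeta_k\big).$$
The first terms sum to $O(h)$. Because $\mathbb E\zeta_k\zeta_k^T=0$, the terms in parentheses are martingale differences, and their second moments are $O(h^2)$. In this step the constants may depend on $M$ and $X_j$, but not on $h$. Thus $\mathbb E|z^TX_jz|^2=O(h)$. By (5.5) and Cauchy–Schwarz,
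$$\Phi_{f_h}(X_j)=\operatorname{Re}\mathbb E\big[(z^TX_jz)\,zz^T\big]\longrightarrow0\qquad(h\to0).$$

*Step 4: a large value.* Let $d=\theta/\|\theta\|$. By (5.3), $\mathbb E\,v^Td\ge\sqrt{M/50}$. Use the inequality $\alpha^4-6\alpha^2\beta^2+\beta^4\ge\alpha^4/2-17\beta^4$ in (5.2). Jensen's inequality and (5.4) then give
$$f_h(d)\ge M^2/5000-51 .$$

*Step 5: positivity.* Put $B=h\sum_kP_k$, $D=I-B$, and $R=yy^T-B$. Then $0\preceq D\preceq I$. For a symmetric matrix $X$,
$$\langle R,X\rangle=\sum_k\big[2y_k^TXP_k\eta_k+\eta_k^TP_kXP_k\eta_k-h\operatorname{tr}(P_kXP_k)\big].$$
The summands are martingale differences, so (5.4) yields
$$\mathbb E\langle R,X\rangle^2\le\sum_k\big(4h\,\mathbb E\|Xy_k\|^2+2h^2\|X\|^2\big)\le6\|X\|^2 .$$
By duality, $\|\mathbb E\varphi R\|^2\le6\,\mathbb E\varphi^2$ for every square-integrable scalar $\varphi$. Taking $\varphi=(vv^T)_{ij}$ and summing over $i,j$ gives
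$$\|\mathbb E\,v\otimes v\otimes R\|^2\le6\,\mathbb E\|v\|^4\le CM^2 .\tag{5.6}$$

Let $V=\mathbb Evv^T$ and $\tau=18M$. By (5.5), $\|V\|\le\operatorname{tr}V\le6M$, so $I-3V/\tau\succeq0$. Let $\omega$ be an independent standard Gaussian vector, and define
$$f_1(x)=\mathbb E\big((v+D^{1/2}\omega)^Tx\big)^4+\mathbb E(y^Tx)^4,\qquad f_2(x)=\tau\big(x^T(I-3V/\tau)x\big)^2 .$$
Both lie in $\mathsf S$; the second is a multiple of a Gaussian fourth moment. Substituting $(y^Tx)^2=x^TRx+\|x\|^2-x^TDx$ into the middle term of (5.2) gives
$$f_h+\tau\|x\|^4=f_1+f_2+e,$$
where
$$e(x)=-6\,\mathbb E\big[(v^Tx)^2\,x^TRx\big]-3\,\mathbb E(x^TDx)^2-\frac9\tau(x^TVx)^2 .$$
Symmetrization does not increase the norm of a tensor. The three terms of $e$ therefore have norms at most $CM$ (by (5.6)), $3M$, and $18M$. Lemma 2 gives $e+CM\|x\|^4\in\mathsf S$. Hence $f_h$ satisfies (iii) with an absolute constant.

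By (5.5), the tensors of the $f_h$ are bounded as $h\to0$. Any limit point satisfies (i)–(iii), since $\mathsf S$ is closed. □

*Proof of the upper bound in Theorem 2.* We may assume that $M$ is large. We use a resisting oracle, as in [14]. Run the method on $\|x\|^4\in\mathsf S$, and record its queries $X_j$ and its output $u$. With $f$ and $C$ from Lemma 3, let
$$g(x)=\|x\|^4+\frac{f(x)}{CM}\in\mathsf S .$$
This form gives the same answer to each recorded query. By induction, the method makes the same queries on $g$ and again returns $u$. But $g(u)=1$, while $\mu\ge cM$. □

The hard forms lie in $\mathsf S$, so the upper bound also applies to $\mathsf P$ and $\mathsf C$. Since the maxima of the two forms differ by a factor of at least $cM$, the same products cannot estimate $\mu$ within a smaller ratio of upper to lower bound.

## 6. The HOSVD initialization

**6.1. Guarantees.**

THEOREM 3 (guarantee for $u_{\rm H}$). *For even $N\ge4$,*
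$$r(u_{\rm H})\ge M^{-(N-1)/2}\ \text{ on }\mathsf P,\qquad r(u_{\rm H})\ge cM^{-(N-2)(N+1)/4}\ \text{ on }\mathsf C.$$

*Proof.* Write $u=u_{\rm H}$, and suppose first that $T=W^TW$. Let $a_j$ be the norm of $\mathcal T$ contracted with $j$ copies of $u$. Thus $a_0=\|\mathcal T\|$, $a_1=\sigma$, and $a_N=g(u)$. For $0\le i\le L$, put $W_i=W(u^{\otimes i}\otimes I)$. Then
$$a_{i+j}^2=\|W_i^TW_j\|^2=\langle W_iW_i^T,W_jW_j^T\rangle\le a_{2i}a_{2j}.\tag{6.1}$$
In particular, $a_1^2\le a_0a_2$, and the sequence $a_0,a_2,\dots,a_N$ is positive and log-convex. Therefore $a_2^L\le a_0^{L-1}a_N$, and $\sigma^N\le\|\mathcal T\|^{N-1}g(u)$. Now apply (2.1).

Next let $g\in\mathsf C$. Then $p=g^{1/N}$ is a seminorm, and polarization gives
$$|\mathcal T(x_1,\dots,x_N)|\le\frac{N^N}{N!}\prod_ip(x_i).$$
For $y\sim\mathcal N(0,A)$ we have $\mathbb Eg(y)=(N-1)!!\,\langle\mathcal T,A^{\otimes L}\rangle$. Hence
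$$\mathbb Ep(y)^2\le C\|\mathcal T\|^{2/N}\|A\|.\tag{6.2}$$
Consider the symmetric matrix $D=\mathcal T(u,y_1,\dots,y_{N-3},\cdot,\cdot)$. Averaging $y^TDy$ shows that, for $A\succeq0$,
$$|\langle D,A\rangle|\le C\,p(u)\prod_ip(y_i)\,\|\mathcal T\|^{2/N}\|A\| .$$
Taking for $A$ the positive and negative parts of $D$ gives $\|D\|\le Cp(u)\prod_ip(y_i)\|\mathcal T\|^{2/N}$.

Let the $y_i$ be independent standard Gaussians. Using (6.2) with $A=I$, we obtain
$$\sigma^2=\mathbb E\|D\|^2\le C\,g(u)^{2/N}\|\mathcal T\|^{2(N-1)/N}M^{(N-3)/2}.$$
Raise this to the power $N/2$ and apply (2.1). The resulting exponent of $M$ is $(N-1)/2+N(N-3)/4=(N-2)(N+1)/4$. □

The two starts cannot reach their worst cases on the same tensor.

THEOREM 4 (joint guarantee). *For $N=4$,*
$$r(u_{\rm KR})\,r(u_{\rm H})\ge M^{-2}\ \text{ on }\mathsf P,\qquad r(u_{\rm KR})^3\,r(u_{\rm H})\ge M^{-4}/243\ \text{ on }\mathsf C.$$

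*Proof.* Let $u=u_{\rm H}$ and $A=\Phi(uu^T)$. Since $u^T\Phi(A)u=\|A\|^2$, inequality (4.2) gives $\|A\|^2\le\kappa\lambda g(u)$. On $\mathsf P$, (6.1) then gives
$$\sigma^4\le\|\mathcal T\|^2\|A\|^2\le M\sigma^2\lambda g(u).$$
Thus $r(u)\ge\mu/(M\lambda)$. Multiply this by the bound of Theorem 1.

On $\mathsf C$, the two matrices $t^2A+t^{-2}\Phi(yy^T)\pm2\Phi(uy^T)$ are positive semidefinite. Their scalar product is nonnegative, so
$$2\|\Phi(uy^T)\|\le t^2\|A\|+t^{-2}\|\Phi(yy^T)\|.$$
Optimizing over $t$ gives $\|\Phi(uy^T)\|^2\le\|A\|\,\|\Phi(yy^T)\|$. For standard Gaussian $y$, the left side has mean $\sigma^2$, and
$$\mathbb E\|\Phi(yy^T)\|^2=\|\Phi(I)\|^2+2\|\mathcal T\|^2\le M(\lambda^2+2\sigma^2).$$
It follows that
$$g(u)\ge\frac{\sigma^4}{3M\lambda(\lambda^2+2\sigma^2)}\ge\frac{\mu^4}{9M\lambda^3}.$$
The last step uses (2.1) and the fact that the middle expression increases with $\sigma$. Theorem 1 completes the proof. □

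**6.2. Sharpness.** No further restrictions on the exponents exist. Define the pentagons
$$R_{\mathsf S}=R_{\mathsf P}=\{(\alpha,\beta):0\le\alpha\le1,\ 0\le\beta\le\tfrac32,\ \alpha+\beta\le2\},$$
$$R_{\mathsf C}=\{(\alpha,\beta):0\le\alpha\le1,\ 0\le\beta\le\tfrac52,\ 3\alpha+\beta\le4\}.$$

THEOREM 5 (attainable exponents). *Let $\mathsf X$ be one of $\mathsf S,\mathsf P,\mathsf C$.*

(a) *Let $N=4$. There are tensors in $\mathsf X$, one for each large $M$, with $r(u_{\rm KR})\asymp M^{-\alpha}$ and $r(u_{\rm H})\asymp M^{-\beta}$ if and only if $(\alpha,\beta)\in R_{\mathsf X}$.*

(b) *For every fixed even $N\ge4$, the two orders in Theorem 3 are attained in $\mathsf S$ and $\mathsf C$, respectively.*

*The tensors can be chosen so that the S-HOPM, run from each start concerned, converges to an attracting maximum whose ratio has the same order as that of the start. For each $M$, this behavior persists under sufficiently small perturbations of the tensor.*

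The construction rests on a form with one direction in which the contraction is large but the value is small. For $0\le t\le\frac12$, put
$$\gamma_{\mathsf S}(t)=L-1+t,\qquad\gamma_{\mathsf C}(t)=(L-1)\big(1+(N-1)t\big).$$

LEMMA 4 (a misleading direction). *Fix $\mathsf X\in\{\mathsf S,\mathsf C\}$, $t\in[0,\frac12]$, and $\Lambda>0$. For all large $M$ there is a form $f(s,z)\in\mathsf X$ on $\mathbb R\times\mathbb R^m$, with $m\le M/2$, that is invariant under a group $\Gamma$ of orthogonal maps of $z$ with no common nonzero fixed vector. Its tensor $\mathcal F$ satisfies*

(i) *$\|\mathcal Fe_s\|\ge\Lambda$;*

(ii) *$\|\mathcal Fv\|\le C$ for every unit vector $v\perp e_s$;*

(iii) *$f(e_s)\le C_\Lambda M^{-\gamma_{\mathsf X}(t)}$;*

(iv) *$\lambda(\mathcal F)\le CM^t$ if $N=4$.*

*The constant $C$ does not depend on $\Lambda$.*

*Proof for $\mathsf S$.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, and put $Z=\sqrt n\,(\omega\omega^T-I/n)$. This is a random vector in the space of traceless symmetric matrices, which has dimension $d=n(n+1)/2-1$. The group $\Gamma=O(n)$ acts irreducibly on this space by conjugation.

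For an independent copy $Z'$, let
$$\chi=\langle Z,Z'\rangle=n(\omega^T\omega')^2-1 .$$
Then $\mathbb E\chi=0$ and $\mathbb E\chi^2\le2$. As $n\to\infty$, the moments of $\chi$ converge to those of $G^2-1$, with $G$ standard normal. That variable is centered and has cumulants $2^{k-1}(k-1)!$ for $k\ge2$. Hence $\mathbb E\chi^{N-1}\ge1$ for all $n\ge n_0$, for some $n_0=n_0(N)\ge3$.

Take $n=n_0+\lfloor M^t/2\rfloor$, $K=\lfloor M/(2d)\rfloor$, and $a=2\Lambda/\sqrt M$. With $z=(z_1,\dots,z_K)$ and $\Gamma$ acting on all blocks, set
$$f(s,z)=n\sum_{j=1}^K\mathbb E\big(as+\langle Z,z_j\rangle\big)^N .$$
For large $M$ we have $a\le1$, $d\le n^2\le2d$, and $M/4\le Kd\le M/2$.

The entries of $\mathcal Fe_s$ having only $z$-indices contribute $n^2a^2K\,\mathbb E\chi^{N-1}\ge\Lambda^2$ to its squared norm. This proves (i).

In $\|\mathcal Fv\|^2$, the terms joining different blocks vanish because $\mathbb EZ=0$. Each remaining term is an invariant quadratic form on one block, and hence a multiple of the squared norm. Taking traces gives
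$$\|\mathcal Fv\|^2=\frac{n^2}d\,\mathbb E\big[\chi(a^2+\chi)^{N-1}\big]\le C,$$
which is (ii). Next, $f(e_s)=nKa^N\le Ma^N/n$ gives (iii).

For (iv), write $f=\int(h^Tx)^4\,d\nu(h)$. The nonzero eigenvalues of the unfolding are those of the kernel $(h^Th')^2$ on $L^2(\nu)$. This kernel is nonnegative, and each row integrates to $n(Ka^4+\mathbb E\chi^2)\le f(e_s)+2n$.

*Proof for $\mathsf C$.* Let $n=\lfloor M/(2N-2)\rfloor$ and $z=(z_1,\dots,z_{N-1})$, with $z_j\in\mathbb R^n$. There is a multilinear form $\psi$ with $|\psi(z)|\le\prod_j\|z_j\|$ whose coefficient array has norm at least $cn^{L-1}$.

This is the standard random-sign construction. Hoeffding's inequality and a union bound over $1/(2N)$-nets of the spheres give a $\pm1$ array whose multilinear norm is at most $C\sqrt n$. Divide it by that bound.

Put $b=M^{-(1-t)(L-1)}$, $a=\Lambda'M^{-t(L-1)}$, and
$$f(s,z)=b\Big[(a^2s^2+\|z\|^2)^L+\frac{as}N\,\psi(z)\Big].$$
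When $a=1$, the first term in brackets has Hessian at least $NI$ on the unit sphere, and the second has Hessian at least $-(N-1)I$. Rescaling $s$ shows that $f$ is convex for every $a$. Let $\Gamma$ change the signs of an even number of blocks.

Only the second term contributes to the entries of $\mathcal Fe_s$ having only $z$-indices. The permuted copies of the array of $\psi$ have disjoint supports. Thus $\|\mathcal Fe_s\|\ge c\,ab\,n^{L-1}\ge c\Lambda'$, and a suitable $\Lambda'$ gives (i). Statement (iii) follows from $f(e_s)=ba^N$.

Let $D=\operatorname{diag}(a^2,I)$, so that $\|D\|\le\sqrt M$ for large $M$. The first term contributes at most $b\|D\|^{L-1}\le1$ to $\|\mathcal Fv\|$. When $N=4$, it contributes at most $b\|D\|^2\le M^t$ to $\lambda(\mathcal F)$.

An array of order $k$, dimension at most $M$, and multilinear norm at most one has norm at most $M^{(k-1)/2}$. The second term therefore contributes at most $ab\,M^{(N-3)/2}=\Lambda'M^{-1/2}$ to $\|\mathcal Fv\|$.

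Finally, let $N=4$ and let $\Psi$ be the supersymmetric tensor of $\psi$. The unfolding of $s\psi(z)$ has the quadratic form $\langle\Psi(Xe_s),X\rangle$ on symmetric matrices $X$. Its modulus is at most $\sqrt M\|X\|^2$. So the second term contributes at most $\Lambda'M^{-1/2}$ to $\lambda(\mathcal F)$ as well. This proves (ii) and (iv). □

*Proof of Theorem 5.* Necessity in (a) follows from Theorems 1, 3, and 4. For sufficiency it is enough to treat $\mathsf S$ and $\mathsf C$.

In (a), take $t=\min(\frac12,1-\alpha)$. Membership in $R_{\mathsf X}$ then gives $\beta\le\gamma_{\mathsf X}(t)$. In (b), take $t=\frac12$ and $\beta=\gamma_{\mathsf X}(\frac12)$, which is the exponent in Theorem 3.

Let $f$ be given by Lemma 4, and put $\varepsilon=f(e_s)+M^{-\beta}$. Then $\varepsilon\asymp M^{-\beta}$, and $\varepsilon\le2$ for large $M$. Introduce scalars $w,y$ and a vector $x$ of dimension $m'=M-m-3\ge M/3$. Define
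$$q(s,w)=(w+2s)^N+2(w-s)^N+Aw^N,$$
$$g=\big[f(s,z)+\varepsilon q(s,w)\big]+\big[b'\|x\|^4+M^{-\alpha}x_1^4\big]+y^N,\qquad b'=BM^{t-1}.\tag{6.3}$$
In (b) the second bracket is omitted. The constants $A$, $B$, and $\Lambda$ will be chosen in that order, before $M$ is taken large.

We have $g\in\mathsf X$. Also $\mu\asymp1$. Indeed, $y^N$ gives $\mu\ge1$, and the seminorm $f^{1/N}$ is bounded on the sphere by (ii) and (iii).

*The iteration in the $(s,w)$-plane.* This plane is invariant under the S-HOPM, because $\nabla_zf(s,0)$ is fixed by $\Gamma$ and so vanishes. On the plane, $g=\varepsilon\sum_jc_js^jw^{N-j}$, with $c_0=A+3$, $c_1=0$, and $1\le c_j\le C$ for $j\ge2$.

For $s,w>0$, one step stays in the open quadrant and replaces $\tau=s/w$ by
$$\tau'=\frac{\sum_{j\ge2}jc_j\tau^{j-1}}{\sum_{j<N}(N-j)c_j\tau^j}\le\tau\,\frac{C(1+\tau^{N-2})}{A+\tau^{N-1}} .$$
Choose $A$ so that $\tau'\le\tau/2$ for all $\tau>0$. Every orbit in the quadrant then converges to $e_w$. At $e_w$, the derivative of the full iteration has one eigenvalue in $[0,\frac12]$ and all others zero. Thus $e_w$ is an attracting maximum. Since $q$ is positive definite, $g\asymp M^{-\beta}$ on the whole unit circle of this plane.

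*The Kofidis–Regalia start, in (a).* The map $\Phi$ is the direct sum of the maps of the three summands in (6.3) and a zero map. By (iv), the first and third have spectral radius at most $CM^t$, with $C$ independent of $\Lambda$. The second is
$$X\mapsto\frac{b'}3\big((\operatorname{tr}X)I+2X\big)+M^{-\alpha}X_{11}e_1e_1^T .$$
It multiplies symmetric matrices with zero diagonal by $2b'/3$. On diagonal matrices it acts by a positive matrix whose Perron root is at least $b'(m'+2)/3\ge BM^t/9$. Choose $B$ so that this root is the simple dominant eigenvalue $\lambda$ of $\Phi$.

The positive diagonal eigenmatrix satisfies
$$(\lambda-2b'/3-M^{-\alpha})\,\Xi_{11}=(\lambda-2b'/3)\,\Xi_{ii}\qquad(i>1).$$
Hence $\Xi_{11}>\Xi_{ii}$, and $u_{\rm KR}$ is, up to sign, the coordinate vector of $x_1$. Its value is $b'+M^{-\alpha}\asymp M^{-\alpha}$, because $t\le1-\alpha$. It is a fixed point, and the derivative there has the eigenvalues $b'/(b'+M^{-\alpha})<1$ and $0$.

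*The HOSVD start.* This is the dominant eigenvector of the Gram matrix $G_{ij}=\langle\mathcal Te_i,\mathcal Te_j\rangle$. The matrix $G$ splits along the three summands. Since it commutes with $\Gamma$, it also splits between the $(s,w)$-plane and the $z$-space.

Off the plane, its eigenvalues are bounded independently of $\Lambda$ and $M$. For $z$ this is (ii), and for $y$ the eigenvalue is $1$. For $x$, each unit contraction has norm at most $b'\sqrt M+1\le B+1$.

On the other hand, $\sqrt{G_{ss}}\ge\Lambda-C$. For large $\Lambda$, the dominant eigenvalue therefore comes from the plane. The tensor $\mathcal Te_w$ is supported in the plane, where all entries of $\mathcal T$ are nonnegative. Hence
$$G_{sw}\ge\mathcal T_{ss\cdots s}\,\mathcal T_{ws\cdots s}>0 .$$
The dominant eigenvalue is thus simple, and $u_{\rm H}$ lies, up to sign, in the open quadrant studied above. Both $u_{\rm H}$ and its limit have ratio $\asymp M^{-\beta}$.

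Finally, all eigenvalues that define the starts are simple and strictly dominant, so the starts depend continuously on the tensor. An attracting fixed point persists under small perturbations, as does the convergence to it of a given orbit. This proves the last assertion. □

On $\mathsf C$, the worst HOSVD start is poorer than the average random guess. Indeed, if $v$ is a maximizer, the subgradient inequality for $g^{1/N}$ gives $g(x)\ge\mu(v^Tx)^N$. A uniformly random unit vector therefore has expected ratio at least $cM^{-N/2}$, and $N/2<(N-2)(N+1)/4$.

## 7. Conclusions

For sums of fourth powers, the guarantee implied by the analysis of Kofidis and Regalia is exact for their start. It is also optimal, up to a constant, among deterministic methods limited to $M/4$ products with the square unfolding. Their experimental preference for this start has a worst-case counterpart: the HOSVD guarantee is smaller by a factor of order $M^{1/2}$ on sums of fourth powers, and of order $M^{3/2}$ on convex quartic forms. Running the S-HOPM to convergence does not close these gaps.

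The constant in Theorem 2 has not been optimized, and the number of sources in the hard tensor is not restricted. The theorem does not apply to randomized methods, or to methods that read all entries. It remains open whether $\rho(M,Q)\asymp Q/M^2$ throughout $M\le Q\le M^2$. Theorem 2 gives the lower estimate.
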